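# When Do Explicit Crosses Beat a Correct Model? A Dimension Law for Weak Embedding Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a lookup table outperform a much smaller model that contains the truth, however that model is trained? We prove that it can, and by how much, in the fixed-design Gaussian model for a cross with $K$ cells. Suppose the residual is a sum of independent, uniformly oriented rank-one interactions, each with signal-to-noise ratio at most a small constant times the number of levels per field. For *every* architecture of noise-fitting dimension $v$, the best expected gain is asymptotic to $\kappa^2v/(2K^2)$ as the components weaken and the total signal-to-noise ratio $\kappa$ becomes small relative to $K$. The architecture therefore retains the fraction $v/K$ of an explicit table's gain, whether or not it represents the signal. The separation has a worst-case form. For rank-$r$ residuals on two $q$-level fields, fitting one update of rank $R\ge r$ and certifying it on held-out data has threshold $\kappa\asymp\min\{qr,q^{3/2}/\sqrt R\}$. A correctly specified factorization model can thus need order $q^{4/3}$ where the table needs order $q$. Finally, the table's additive advantage over small architectures persists when an independent signal of arbitrary law and polynomially bounded size is added.

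## 1 Introduction

Embedding models describe interactions with few parameters, yet practitioners keep adding tables with one coefficient per cell. Anonymous (2027) open their study of checkpoint-local discoverability by asking why this helps. They analyze linear residual learners, charge each for the noise it fits, and show that refining a projection which already contains the signal is harmful. That analysis does not compare a table with further training of a nonlinear model. It even suggests that the model should win, since a correct embedding model contains the signal and fits much less noise.

We make this comparison on equal data, in the same Gaussian model, allowing the embedding model every training rule and unlimited computation. Our residual is a sum of random rank-one interactions that are individually weak, although their total can be large.

In this regime representability has no effect on the leading term of the gain. The optimal gain of an architecture is proportional to its noise-fitting dimension (Theorem 3.1). The law holds for every order of cross and every number of components, and it covers nonconvex classes such as factorization machines and neural networks. The reason is that the posterior mean is almost a multiple of the raw data table. An architecture gains only as much as it can reproduce of a vector that looks like white noise.

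We then remove the prior. For factorization models we determine the minimax gain up to constants on either side of a transition (Corollary 4.2), and the threshold for certifying a single update on held-out data (Theorem 5.1). Last, we let the weak residual accompany an independent signal of polynomially bounded size. Estimating that signal and adding a shrunken table of residuals is nearly Bayes optimal. It beats every architecture of pseudo-dimension $o(K/\log K)$ (Theorem 6.1).

**Related work.** Cheng et al. (2016) argue empirically that crosses supply memorization which embeddings (Rendle, 2010) lack. Known advantages of predicting outside a nonconvex class under squared loss rely on misspecification (Lee et al., 1998), whereas our model is correct. Zhou (2026) gives minimax rates for correcting a fixed predictor with a smooth residual. The performance of the table itself is classical shrinkage (James & Stein, 1961). Its $\sqrt K$ threshold is the Gaussian detection rate (Baraud, 2002), which sample splitting attains (Gerber et al., 2023).

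The closest results concern spiked matrices and tensors. They locate the threshold below which the optimal gain is $o(\kappa)$, for fixed rank (Lesieur et al., 2017; Lelarge & Miolane, 2019) and for matrices of slowly growing rank (Barbier et al., 2024). We identify this lower-order term, at every rank, for sufficiently weak components and under an arbitrary architectural constraint. Full-rank denoisers are familiar for rotationally invariant matrices of extensive rank (Bun et al., 2016; Semerjian, 2024).

Our proofs borrow several ideas. Removing one component is a cavity argument; Barbier et al. (2024) also take cavity steps in the rank. The curvature argument follows the high-temperature theory of spherical spin glasses (Gheissari & Jagannath, 2019). Covariance bounds for the spins themselves are known (El Alaoui & Gaitonde, 2024). We need a two-sided bound, with leading constant one, for their tensor product. Talagrand's comparison theorem then transfers it to every architecture.

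## 2 Architectures and weak residuals

Cross $k\ge2$ fields with $q\ge3$ levels each, giving $K=q^k$ cells. Throughout, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $k$. We write $|\cdot|$ for the Euclidean norm.

Fix a checkpoint $f$. We observe $n$ residuals $Y-f(X)=g(X)+\sigma\varepsilon$, equally divided among the cells, with independent standard Gaussian $\varepsilon$. The rescaled cell means are

$$y=\mu+\xi,\qquad \mu=\sqrt{n/K}\,g/\sigma,\qquad \xi\sim\mathcal N(0,I_K).$$

Rescale an update in the same way and call it $h$. It reduces the half-squared-error risk by $(\sigma^2/n)\,G(h;\mu)$, where

$$G(h;\mu)=\langle\mu,h\rangle-\tfrac12|h|^2 .$$

For fixed $g$ and $\sigma$, the quantity $|\mu|^2$ is proportional to $n$. Thresholds on it are therefore sample sizes.

An *architecture* is a closed set $\mathcal H\subseteq\mathbb R^K$ that contains a nonzero vector and is invariant under real scalar multiplication. Any family of updates generates one by scaling and closure. A *rule* in $\mathcal H$ is a measurable, possibly randomized, map from the data to $\mathcal H$. Define

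$$\|x\|_{\mathcal H}=\sup\{\langle x,h\rangle:h\in\mathcal H,\ |h|\le1\},\qquad v(\mathcal H)=\mathbb E\|\xi\|_{\mathcal H}^2\in[1,K].$$

For a subspace, $v$ is its dimension and agrees with the noise-fitting dimension of Anonymous (2027). For convex cones the same formula gives the statistical dimension of Amelunxen et al. (2014).

The explicit table is $\mathcal H=\mathbb R^K$. The factorization model $\mathcal H_R$ is the closure of the sums of $R$ rank-one tensors. For $k=2$ it contains every two-tower inner-product model with output width $R$, whatever the depth of its towers.

**Lemma 2.1 (Dimensions).** *If $k=2$ and $R\le q$, then $qR\le v(\mathcal H_R)\le5qR$. For any $k$, an architecture of pseudo-dimension $d$ has $v\le Cd\log K$.*

The model $\mathcal H_R$ has $d\le CqR$ (Anthony & Bartlett, 1999, Chapter 8). A ReLU network with $W$ weights and depth $L$ has $d=O(WL\log W)$ (Bartlett et al., 2019).

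**Assumption 2.2 (Weak embedding residual).** *The residual is independent of $\xi$ and has the form*

$$\mu=\sum_{j=1}^r\mu_j,\qquad \mu_j=\sqrt{\rho_j}\,u_{j1}\otimes\cdots\otimes u_{jk},$$

*where the $u_{ji}$ are independent and uniform on the unit sphere of $\mathbb R^q$. The strengths are deterministic and satisfy $0<\rho_j\le\lambda q$, where $\lambda\le\lambda_0$ and $\lambda_0=\lambda_0(k)\in(0,1/e)$ is a sufficiently small constant.*

There is no restriction on $r$. Write

$$\kappa=\sum_j\rho_j=\mathbb E|\mu|^2,\qquad t=\frac\kappa K,\qquad \tau=\frac t{1+t}.$$

## 3 Gain follows noise-fitting dimension

Let $\Gamma(\mathcal H)$ be the supremum of $\mathbb E\,G(h;\mu)$ over all rules in $\mathcal H$. The rules may use the law of $\mu$.

**Theorem 3.1 (Dimension law).** *Under Assumption 2.2, every architecture satisfies*

$$(1-C\lambda)\,\frac{\tau^2}2\,v(\mathcal H)\ \le\ \Gamma(\mathcal H)\ \le\ (1+C\lambda)\,\frac{t^2}2\,v(\mathcal H).$$

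*The lower bound is achieved by fitting $y$ in $\mathcal H$ by least squares and multiplying the fit by $\tau$. In particular, if $\kappa\le K$, then*

$$\frac{\Gamma(\mathcal H)}{\Gamma(\mathbb R^K)}=\bigl(1+O(\lambda+\kappa/K)\bigr)\,\frac{v(\mathcal H)}K .$$

The model $\mathcal H_r$ contains $\mu$ with probability one. To leading order it nevertheless does no better than a fixed subspace of the same noise-fitting dimension, chosen without regard to the signal. For two fields and $r\le q$, it retains a fraction of order $r/q$ of the table's gain.

The theorem rests on the following description of the posterior mean.

**Proposition 3.2 (Linearity in every architecture norm).** *Under Assumption 2.2, every architecture satisfies*

$$\Bigl(\mathbb E\bigl\|\mathbb E[\mu\mid y]-\tau y\bigr\|_{\mathcal H}^2\Bigr)^{1/2}\le C\lambda\tau\sqrt{v(\mathcal H)}.$$

A Euclidean bound would not suffice. A remainder that is small relative to the whole table could be concentrated on low-rank directions and dominate the gain of $\mathcal H_r$. Proposition 3.2 excludes this for every architecture.

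The balanced design is not essential.

**Corollary 3.3 (Independent sampling).** *Draw the $n$ covariates independently and uniformly from the cells, so that $(\sigma^2/n)G$ is the population gain. Suppose Assumption 2.2 holds with $\lambda\le\lambda_0/2$, that $1\le\kappa\le K$, and that $n\ge CK\log K$. Then the optimal expected value of $G$ over rules in $\mathcal H$ is*

$$\Bigl(1+O\bigl(\lambda+t+\sqrt{K\log K/n}\bigr)\Bigr)\,\frac{t^2}2\,v(\mathcal H).$$

## 4 Why a correct model can lose

We now treat the residual as fixed and unknown. Let $\Theta(r,\kappa)$ consist of the sums $\mu$ of at most $r$ rank-one tensors with $\kappa/2\le|\mu|^2\le2\kappa$. Rules may depend on $r$ and $\kappa$. Write $\widehat h=h/|h|$, with $\widehat 0=0$.

**Theorem 4.1 (Worst-case separation).** *Let $0<\kappa\le\lambda_0qr$. For every architecture and every rule in it, some $\mu\in\Theta(r,\kappa)$ satisfies*

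$$2\,\mathbb E_\mu G(h;\mu)\le\mathbb E_\mu\langle\mu,\widehat h\rangle^2\le C\left(\frac\kappa K+\frac{\kappa^2v(\mathcal H)}{K^2}\right).$$

*The table $h=\kappa y/(\kappa+2K)$ has expected gain at least $\kappa^2/(4\kappa+8K)$ at every $\mu\in\Theta(r,\kappa)$.*

The middle term concerns only the direction of the update. The upper bound therefore survives even if an oracle chooses the step size.

**Corollary 4.2 (Minimax gain of factorization models).** *Let $k=2$ and $1\le r\le R\le q$. Over rules in $\mathcal H_R$,*

$$\sup_h\inf_{\mu\in\Theta(r,\kappa)}\mathbb E_\mu G(h;\mu)\asymp\begin{cases}\kappa^2R/q^3,& q\le\kappa\le\lambda_0qr,\\[2pt] \kappa,&\kappa\ge160\,qr.\end{cases}$$

In the first regime, the gain keeps growing linearly in the embedding width long after that width suffices to represent the truth. It stops only at $R=q$, which is the explicit table. In the second regime the embeddings can be estimated, and width $r$ already captures a constant fraction of the signal.

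This is consistent with the refinement penalty of Anonymous (2027). Their smaller class is a known subspace containing the signal. Ours is a union of many subspaces, and the data say little about which one is correct.

## 5 Certifying the update

A *held-out audit* fits one update $h$ from $y$, using any amount of search. It then decides whether to certify $h$ using an independent replicate $y'\sim\mathcal N(\mu,I_K)$. As in CrossAudit (Anonymous, 2027), validity is conditional on the fitting stage and assumes no structure in the residual. Specifically, for every fitting outcome and every $\mu\in\mathbb R^K$ with $G(h;\mu)\le0$, the conditional probability of a certificate is at most $0.05$.

Let $\kappa^*(\mathcal H,r)$ be the infimum of the $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, some audit with updates in $\mathcal H$ certifies with probability at least $0.9$ throughout $\Theta(r,\kappa)$.

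**Theorem 5.1 (Discoverability thresholds).** *For every $k$, $r$, and architecture,*

$$\kappa^*(\mathcal H,r)\ge c\min\left\{qr,\ \frac K{\sqrt{v(\mathcal H)}}\right\},\qquad \kappa^*(\mathbb R^K,r)\le C\sqrt K .$$

*For $k=2$ and $1\le r\le R\le q$,*

$$\kappa^*(\mathcal H_R,r)\asymp\min\left\{qr,\ \frac{q^{3/2}}{\sqrt R}\right\}.$$

The two terms correspond to two strategies: learn the embeddings, or imitate part of the table. At $R=r=\lceil q^{1/3}\rceil$ both cost order $q^{4/3}$, while the table costs order $q$.

For general $k$, take $r=\lceil K^{2/3}/q\rceil$. The correct model then needs $\kappa\ge cK^{2/3}/\sqrt{\log K}$, and so does every architecture of comparable pseudo-dimension. The table needs only $C\sqrt K$.

## 6 What if the rest of the signal is learnable?

A residual may also contain main effects or strong interactions. Let

$$y=\theta+\xi,\qquad \theta=S+\mu,$$

where $S$ is any random vector independent of $(\mu,\xi)$. Put $\bar S=\mathbb E[S\mid y]$, and add to it a shrunken table of its residuals:

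$$h^\star=\bar S+\tau\,(y-\bar S).$$

**Theorem 6.1 (The advantage persists).** *Let $\mu$ satisfy Assumption 2.2 with $1\le\kappa\le K$, and let $\mathbb E|S|^2\le K^{10}$. Then the expected gain of $h^\star$ is within $C\lambda^2\tau^2K$ of the unrestricted optimum. For every rule $h$ in an architecture of pseudo-dimension $d$,*

$$\mathbb E\,G(h^\star;\theta)-\mathbb E\,G(h;\theta)\ \ge\ \frac{\tau^2K}2\left(1-C\lambda\log\frac1\lambda-\frac{Cd\log K}K\right).$$

If $S$ lies in a known subspace, such as the lower-order effects, then so does $\bar S$. In that case $h^\star$ is a lower-order model plus an explicit cross. For general $S$, the estimate $\bar S$ need not belong to a small architecture.

As an example, let $k=2$ and give the $j$th of $r$ independent components strength $n/j^2$. Fix a small $\lambda$, let $q$ be large, and suppose $r\le cq/\log q$ and $q\le n\le\lambda qr^2/16$. Place the first $s=\lceil\sqrt{n/(\lambda q)}\rceil$ components in $S$. The others are weak, and their total strength lies between $n/(4s)$ and $n/s$. Theorem 6.1 gives an advantage of at least $c\lambda n/q$ over every rule in the correct model $\mathcal H_r$. This lower bound on the advantage *per observation* does not decay anywhere in the stated range of $n$.

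## 7 Conclusion

For weak random embedding residuals in Gaussian noise, the best update is essentially a shrunken table. An architecture receives the share of its gain given by its noise-fitting dimension. Explicit crosses can therefore help without any failure of representation or optimization, and the resulting gap in held-out discoverability can be polynomial. Containing the signal pays off only when the data are strong enough to locate it within the model.

## A Appendix overview

Appendix B proves all results, and Appendix C states their scope. For a random vector $X$, write

$$\|X\|_{\mathcal H,2}=(\mathbb E\|X\|_{\mathcal H}^2)^{1/2}.$$

This is a seminorm, and conditional expectation does not increase it. We abbreviate $v=v(\mathcal H)$ and use four standard facts.

**(F1) Curvature** (Bakry et al., 2014, Chapters 4–5). Suppose $\mathrm{Ric}-\mathrm{Hess}\,\Phi\succeq a>0$ on a compact connected Riemannian manifold. Then the probability measure proportional to $e^\Phi$ satisfies

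$$\operatorname{Var}F\le\mathbb E|\nabla F|^2/a,\qquad \mathbb Ee^{F-\mathbb EF}\le e^{\mathrm{Lip}(F)^2/(2a)}.$$

Both hold for the standard Gaussian measure with $a=1$. A product of unit spheres in $\mathbb R^q$ has $\mathrm{Ric}=q-2\ge q/3$.

**(F2) Comparison** (Talagrand, 1987; Vershynin, 2018, Sections 8.5–8.6). Call $X$ *$s$-subgaussian* if $\mathbb Ee^{\langle w,X\rangle}\le e^{s^2|w|^2/2}$ for all $w$. Then, for $z\ge0$,

$$\Pr\bigl(\|X\|_{\mathcal H}>Cs(\mathbb E\|\xi\|_{\mathcal H}+z)\bigr)\le2e^{-z^2}.$$

Since $v\ge1$, this gives $\|X\|_{\mathcal H,2}\le Cs\sqrt v$.

**(F3) Counting** (Sauer's lemma; Anthony & Bartlett, 1999). The pseudo-dimension $d$ is the VC dimension of the maps $(\text{cell},s)\mapsto\mathbf 1\{h_{\text{cell}}\ge s\}$. On $m$ such pairs, an architecture produces at most $(m+1)^d$ patterns.

**(F4) Gaussian matrices** (Vershynin, 2018, Section 7.3). For $k=2$, $\mathbb E\|\xi\|_{\rm op}\le2\sqrt q$. With (F1), $\mathbb E\|\xi\|_{\rm op}^2\le4q+1\le5q$.

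We also use the identity $\nabla_y\mathbb E[\theta\mid y]=\operatorname{Cov}(\theta\mid y)$ for $y=\theta+\xi$, which follows by differentiating Bayes' formula.

## B Proofs

### B.1 Proof of Lemma 2.1

For matrices, $\|\xi\|_{\mathcal H_R}^2$ is the sum of the $R$ largest squared singular values. It lies between $(R/q)|\xi|^2$ and $R\|\xi\|_{\rm op}^2$, so (F4) gives the first claim.

For the second, classify the vectors of $\mathcal H$ with norm at most one by comparing each coordinate with the multiples of $1/K$ in $[-1,1]$. By (F3) there are at most $(4K^2)^d$ classes, each of diameter at most $K^{-1/2}$. Choose a representative $h_i$ of each. Then

$$\|\xi\|_{\mathcal H}\le\max_i|\langle\xi,h_i\rangle|+|\xi|/\sqrt K,$$

and the right side has second moment at most $Cd\log K$. ∎

### B.2 The posterior covariance of one component is flat

**Lemma B.1.** *Let $u$ have density proportional to $e^{\langle b,u\rangle}$ on the unit sphere of $\mathbb R^q$. If $|b|\le\eta q$, then*

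$$\frac{1-3\eta^2}qI\preceq\operatorname{Cov}(u)\preceq\frac1qI.$$

*In particular, $b\mapsto\mathbb Eu$ is $1/q$-Lipschitz on $\mathbb R^q$.*

*Proof.* The case $b=0$ is immediate. Otherwise take $b=\beta e_1$ with $\beta>0$, and let $a(\beta)=\mathbb Eu_1$, an increasing function with $a(0)=0$. For $i\ne1$, integrating the rotation field $u_1\partial_i-u_i\partial_1$ applied to $u_ie^{\beta u_1}$ gives $\mathbb Eu_i^2=a/\beta=:w$. The covariance is diagonal, with entries $w$ and

$$a'=\operatorname{Var}u_1=1-a^2-(q-1)w.$$

Thus $(\beta^{q-1}a)'=\beta^{q-1}(1-a^2)$, and

$$w=\int_0^1x^{q-1}\bigl(1-a(\beta x)^2\bigr)\,dx .$$

This gives $w\le1/q$, hence $a\le\eta$, hence $w\ge(1-\eta^2)/q$. It also gives

$$w-a'=q\int_0^1x^{q-1}\bigl(a(\beta)^2-a(\beta x)^2\bigr)\,dx\ge0.$$

So $a'\le1/q$ everywhere, and $a(\beta)^2-a(\beta x)^2\le2\eta^2(1-x)$. Therefore $w-a'\le2\eta^2/(q+1)$. The Lipschitz claim holds because the Jacobian of the mean is the covariance. ∎

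For a tensor $B$, let $\|B\|_{\rm inj}$ be the supremum of $\langle B,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors.

**Lemma B.2.** *Let $T=u_1\otimes\cdots\otimes u_k$, where the factors have joint density proportional to $e^{\langle B,T\rangle}$ on the product of unit spheres. If $\|B\|_{\rm inj}\le\eta q$ and $\eta\le1/(12k)$, then*

$$\|\operatorname{Cov}(T)-I/K\|_{\rm op}\le C\eta^2/K .$$

*Proof.* Along a geodesic with velocity $(w_1,\dots,w_k)$, the second derivative of $\langle B,T\rangle$ has absolute value at most

$$\|B\|_{\rm inj}\Bigl(\sum_i|w_i|\Bigr)^2\le k\eta q\sum_i|w_i|^2.$$

By (F1),

$$\operatorname{Var}F\le\frac4q\,\mathbb E|\nabla F|^2. \tag{1}$$

We may use the Euclidean gradient of a smooth extension on the right.

For $I\subseteq[k]$, let $T_I=\bigotimes_{i\in I}u_i$, with $T_\varnothing=1$. Changing the signs of two factors preserves the measure. Hence

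$$\mathbb ET_I=0\qquad\text{for }\varnothing\ne I\subsetneq[k]. \tag{2}$$

We prove by induction on $|I|\ge1$ that, for every tensor $A$ indexed by $I$,

$$\operatorname{Var}\langle A,T_I\rangle=(1+O(\eta^2))\,q^{-|I|}|A|^2. \tag{3}$$

The case $I=[k]$ is the lemma. By (2) and the induction hypothesis, every $J\subsetneq I$ satisfies

$$\mathbb E\langle A,T_J\rangle^2=(1+O(\eta^2))\,q^{-|J|}|A|^2 \tag{4}$$

for all $A$ indexed by $J$. For $J=\varnothing$ this is trivial, which starts the induction.

Fix $j\in I$ and put $I'=I\setminus\{j\}$. Given all the other factors, $u_j$ has the law in Lemma B.1. Its parameter $b$ is the contraction of $B$ with those factors, so $|b|\le\eta q$. Let $\bar u$ be its conditional mean. The derivative of $b$ in any other factor has operator norm at most $\eta q$. The derivative of $\bar u$ therefore has operator norm at most $\eta$.

Write $A[\cdot]$ for partial contraction. The law of total variance and Lemma B.1 give

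$$\operatorname{Var}\langle A,T_I\rangle=\frac{1+O(\eta^2)}q\,\mathbb E|A[T_{I'}]|^2+\operatorname{Var}\langle A,T_{I'}\otimes\bar u\rangle .$$

Applying (4) to each slice of $A$ shows that the first term has the form required in (3). It remains to prove, for $J\subseteq I'$ and every tensor $D$ indexed by $J\cup\{j\}$, that

$$\operatorname{Var}\langle D,T_J\otimes\bar u\rangle\le C\eta^2q^{-|J|-1}|D|^2. \tag{5}$$

We use a second induction, on $|J|$. The function in (5) does not depend on $u_j$. Its gradient in $u_i$, for $i\ne j$, is

$$(\partial\bar u/\partial u_i)^\top D[T_J]+\mathbf 1\{i\in J\}\,D[T_{J\setminus\{i\}}\otimes\bar u].$$

By (4), the first vector has second moment at most $C\eta^2q^{-|J|}|D|^2$. The second vector is absent when $J=\varnothing$. Otherwise it is centered, since

$$\mathbb E[T_{J\setminus\{i\}}\otimes\bar u]=\mathbb ET_{(J\setminus\{i\})\cup\{j\}}=0$$

by (2). Applying (5) for $J\setminus\{i\}$ to each slice of $D$ bounds its second moment by $C\eta^2q^{-|J|}|D|^2$ as well. Now (1) proves (5). Both inductions have at most $k$ steps, so all constants depend only on $k$. ∎

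### B.3 The posterior mean of one component is almost linear

**Lemma B.3.** *Let $\nu$ be one component in Assumption 2.2, with strength $\rho$, and let $x=\nu+\xi$. Put*

$$m(x)=\mathbb E[\nu\mid x],\qquad \Sigma(x)=\operatorname{Cov}(\nu\mid x),\qquad e(x)=m(x)-(\rho/K)x.$$

*Then every architecture satisfies*

$$\|e(x)\|_{\mathcal H,2}\le C\lambda\frac\rho K\sqrt v,\qquad \|m(x)\|_{\mathcal H,2}\le C\frac\rho K\sqrt v,\qquad \mathbb E\Bigl\|\Sigma(x)-\frac\rho KI\Bigr\|_{\rm op}\le C\lambda\frac\rho K .$$

*Proof.* Since $|\nu|$ is constant, the posterior of the factors is the measure in Lemma B.2 with $B=\sqrt\rho\,x$. The map $e$ is odd, and $\nabla e=\Sigma-(\rho/K)I$.

*A good set.* Each sphere has a $1/(2k)$-net of size at most $(1+4k)^q$. The injective norm is at most twice the largest absolute inner product over the product of these nets. A Gaussian union bound, together with $\|\nu\|_{\rm inj}\le\sqrt q$, gives $L=L(k)$ such that

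$$\mathcal C=\{x:\|x\|_{\rm inj}\le L\sqrt q\}\quad\text{satisfies}\quad\Pr(x\notin\mathcal C)\le e^{-q}.$$

On $\mathcal C$, Lemma B.2 applies with $\eta=L\sqrt\lambda$, provided $\lambda_0$ is small. It gives $\|\nabla e\|_{\rm op}\le\ell:=C\lambda\rho/K$ there. Let $\Pi$ be Euclidean projection onto the symmetric convex set $\mathcal C$. Then $\widetilde e=e\circ\Pi$ is odd and $\ell$-Lipschitz on $\mathbb R^K$.

*Concentration.* The map from the factors to $\nu$ is $\sqrt{k\rho}$-Lipschitz, and $\rho\le q$. Applying (F1) first to $\xi$ and then to the factors gives

$$\mathbb Ee^{F(x)-\mathbb EF(x)}\le e^{C\,\mathrm{Lip}(F)^2}.$$

The law of $x$ is symmetric, so $x$ and $\widetilde e(x)$ are centered. They are therefore $C$-subgaussian and $C\ell$-subgaussian, respectively. By (F2),

$$\|x\|_{\mathcal H,2}\le C\sqrt v,\qquad \|\widetilde e(x)\|_{\mathcal H,2}\le C\ell\sqrt v. \tag{6}$$

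*The exceptional set.* Fix any $x$ and a unit tensor $A$. The function $s\mapsto A^\top\Sigma(sx)A$ is even and equals $\rho/K$ at zero. Its second derivative is the joint cumulant of two copies of $\langle A,\nu\rangle$ and two copies of $\langle x,\nu\rangle$. These variables are bounded by $\sqrt\rho$ and $\sqrt\rho|x|$. Thus, for all $x$,

$$\|\nabla e(x)\|_{\rm op}\le C\rho^2|x|^2,\qquad |e(x)|+|\widetilde e(x)|\le C\rho^2|x|^3.$$

Using $\mathbb E|x|^{12}\le CK^6$ and Cauchy–Schwarz,

$$(\mathbb E|e(x)-\widetilde e(x)|^2)^{1/2}+\mathbb E\bigl[\|\nabla e(x)\|_{\rm op}\mathbf 1\{x\notin\mathcal C\}\bigr]\le C\rho^2K^{3/2}e^{-q/4}\le C\lambda\rho/K .$$

The last step uses $\rho\le\lambda q$ and $\sup_q q^{1+5k/2}e^{-q/4}<\infty$. This estimate, (6), and the gradient bound on $\mathcal C$ prove all three claims. ∎

### B.4 Proofs of Proposition 3.2 and Theorem 3.1

Let $\mathcal G_j$ be generated by $y$ and all components except $\mu_j$. Equivalently, it is generated by those components and $x_j=\mu_j+\xi$. By independence, the conditional mean $m_j$ and covariance $\Sigma_j$ of $\mu_j$ given $\mathcal G_j$ are those of Lemma B.3 at $x_j$. Let $e_j$ be the corresponding remainder. Then

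$$\sum_jm_j=t\xi+D,\qquad D=\sum_j\Bigl(\frac{\rho_j}K\mu_j+e_j\Bigr). \tag{7}$$

The linear terms share the same noise vector $\xi$, so they add without cancellation. This is why the triangle inequality suffices for the remainders.

Since $\mathbb E[\mu_j\mid y]=\mathbb E[m_j\mid y]$ and $\rho_j/K\le\lambda$, Lemma B.3 gives

$$\|\mathbb E[D\mid y]\|_{\mathcal H,2}\le\sum_j\Bigl(\frac{\rho_j}K\|m_j\|_{\mathcal H,2}+\|e_j\|_{\mathcal H,2}\Bigr)\le C\lambda t\sqrt v. \tag{8}$$

Let $M=\mathbb E[\mu\mid y]$. Conditioning (7) on $y$ yields

$$M=t\,\mathbb E[\xi\mid y]+\mathbb E[D\mid y]=t(y-M)+\mathbb E[D\mid y]. \tag{9}$$

Hence $M=\tau y+Z$, where $Z=\mathbb E[D\mid y]/(1+t)$. With (8), this proves Proposition 3.2.

For any rule in $\mathcal H$, the gain conditional on $y$ and the rule's randomness is

$$\langle M,h\rangle-\tfrac12|h|^2\le\tfrac12\|M\|_{\mathcal H}^2.$$

The first equality in (9) gives $\|M\|_{\mathcal H,2}\le(1+C\lambda)t\sqrt v$. This proves the upper bound in Theorem 3.1.

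For the lower bound, let $p$ be a nearest point of $\mathcal H$ to $y$. Scale invariance gives $|p|=\|y\|_{\mathcal H}$ and $\langle y,p\rangle=|p|^2$. Put $b=\|y\|_{\mathcal H,2}$. Since $\mathbb E[y\mid\xi]=\xi$, we have $b\ge\sqrt v$. Therefore, for small $\lambda_0$,

$$\mathbb E\,G(\tau p;\mu)=\frac{\tau^2b^2}2+\tau\,\mathbb E\langle Z,p\rangle\ge\frac{\tau^2b^2}2-C\lambda\tau^2b\sqrt v\ge(1-2C\lambda)\frac{\tau^2v}2 .$$

The ratio formula follows by applying both bounds also to $\mathbb R^K$, where $v=K$. ∎

### B.5 Proof of Corollary 3.3

The cell counts are independent of $\mu$. By a Chernoff bound, with probability at least $1-K^{-3}$ they all lie within $(1\pm\gamma)n/K$, where $\gamma=C\sqrt{K\log K/n}\le1/2$. Given such counts, the rescaled cell means are sufficient. Their noise variances lie between $1/(1+\gamma)$ and $1/(1-\gamma)$.

Adding independent noise cannot increase the optimal gain. The conditional optimum therefore lies between the optima for the two constant noise variances. For variance $1/s$, rescale by $\sqrt s$ and apply Theorem 3.1 with strengths $s\rho_j$. In the original units the optimum is $(1+O(\lambda+t))\,st^2v/2$.

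For the remaining counts, the conditional optimum lies in $[0,\kappa/2]$. Their contribution is at most $\kappa K^{-3}\le t^3$, since $\kappa\ge1$. This and $K^{-3}\le t$ are absorbed by the stated error. ∎

### B.6 Proofs of Theorem 4.1 and Corollary 4.2

Draw $\mu$ from Assumption 2.2 with $\rho_j=\kappa/r$. Adjoin the rule's random seed to each $\mathcal G_j$. Both $\widehat h$ and $\mu-\mu_j$ are then $\mathcal G_j$-measurable, so

$$\mathbb E\bigl[\langle\mu_j-m_j,\widehat h\rangle\langle\mu,\widehat h\rangle\bigr]=\mathbb E\bigl[\widehat h^\top\Sigma_j\widehat h\bigr]\le C\rho_j/K .$$

Summing over $j$ and using $ab\le(a^2+b^2)/2$ gives

$$\mathbb E\langle\mu,\widehat h\rangle^2\le Ct+\frac12\Bigl\|\sum_jm_j\Bigr\|_{\mathcal H,2}^2+\frac12\mathbb E\langle\mu,\widehat h\rangle^2 .$$

By Lemma B.3, $\mathbb E\langle\mu,\widehat h\rangle^2\le C(t+t^2v)$.

The inner products $\langle\mu_i,\mu_j\rangle$, for $i<j$, are centered and uncorrelated, with variances $\rho_i\rho_j/K$. Hence $\operatorname{Var}|\mu|^2\le2\kappa^2/K$. Chebyshev's inequality gives

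$$\Pr(\mu\in\Theta(r,\kappa))\ge1-8/K\ge1/9.$$

Some $\mu\in\Theta(r,\kappa)$ therefore satisfies the claimed second-moment bound. Maximizing over the length of $h$ shows that $2G\le\langle\mu,\widehat h\rangle^2$.

For $0\le a\le1$,

$$\mathbb E_\mu G(ay;\mu)=a|\mu|^2-\tfrac12a^2(|\mu|^2+K),$$

which is nondecreasing in $|\mu|^2$. Substituting $|\mu|^2=\kappa/2$ and $a=\kappa/(\kappa+2K)$ completes the proof of Theorem 4.1.

For the first regime of Corollary 4.2, the upper bound follows from $v\le5qR$ and $\kappa/q^2\le\kappa^2R/q^3$. For the lower bound, keep $R$ uniformly chosen rows of the shrunken table and set the others to zero. The result has rank at most $R$. Gain is additive over rows and $\kappa\le K$, so the expected gain is at least $(R/q)\,\kappa^2/(12q^2)$.

For the second regime, let $h$ be a best rank-$r$ approximation to $y$. Comparing it with $\mu$ gives

$$|h-\mu|^2\le2\langle\xi,h-\mu\rangle\le2\sqrt{2r}\,\|\xi\|_{\rm op}|h-\mu|.$$

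Thus $\mathbb E|h-\mu|^2\le40qr$ by (F4). Since $G=(|\mu|^2-|h-\mu|^2)/2$, the expected gain is at least $\kappa/4-20qr\ge\kappa/8$. No update gains more than $|\mu|^2/2\le\kappa$. ∎

### B.7 Proof of Theorem 5.1

*Lower bound.* Condition on the fitting stage and put $\mu'=\mu-\langle\mu,\widehat h\rangle\widehat h$. Then $G(h;\mu')\le0$, so validation data with mean $\mu'$ produce a certificate with probability at most $0.05$. The total variation distance between $\mathcal N(\mu,I)$ and $\mathcal N(\mu',I)$ is at most $|\mu-\mu'|/\sqrt{2\pi}$. Consequently,

$$\Pr_\mu(\text{certificate})\le0.05+\bigl(\mathbb E_\mu\langle\mu,\widehat h\rangle^2/2\pi\bigr)^{1/2}.$$

If $\kappa\le c\min\{qr,K/\sqrt v\}$, Theorem 4.1 gives a $\mu\in\Theta(r,\kappa)$ for which this is below $1/2$.

*Upper bounds.* We fit a unit vector $h$ and certify when $\langle y',h\rangle>5/2$. This is valid, because $G\le0$ means $\langle\mu,h\rangle\le1/2$. If $\langle\mu,h\rangle\ge5$, a certificate is issued with probability at least $0.99$. It therefore suffices to obtain $\langle\mu,h\rangle\ge5$ with probability at least $0.95$.

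Let $V\subseteq\mathcal H$ be a subspace chosen independently of $y$, with orthogonal projection $P$. Put $b=|P\mu|^2$ and $h=Py/|Py|$. By a Gaussian tail bound and Markov's inequality, with probability at least $0.98$,

$$\langle\mu,Py\rangle\ge b-3\sqrt b,\qquad |Py|^2\le100(b+\dim V).$$

On this event $\langle\mu,h\rangle\ge5$ whenever $b\ge C\sqrt{\dim V}$. Taking $V=\mathbb R^K$ proves the bound for the table.

For $\mathcal H_R$, let $V$ consist of the matrices whose columns lie in a uniformly random $R$-dimensional subspace. Then $\dim V=qR$ and $b=\sum_is_i^2B_i$, where the $s_i$ are the singular values of $\mu$. Each $B_i$ is distributed as $\sum_{l\le R}z_l^2/\sum_{l\le q}z_l^2$ for independent standard Gaussians $z_l$. Hence $\Pr(B_i\le2c_0R/q)\le0.005$ for an absolute $c_0>0$.

By Markov's inequality, with probability at least $0.99$ the indices with $B_i\le2c_0R/q$ carry at most half of $\sum_is_i^2$. Then $b\ge c_0|\mu|^2R/q$. Thus $\kappa\ge Cq^{3/2}/\sqrt R$ suffices.

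Finally, let $h$ maximize $\langle y,h\rangle$ over unit matrices of rank at most $r$. Comparison with $\mu/|\mu|$ gives

$$\langle\mu,h\rangle\ge|\mu|-2\sqrt r\,\|\xi\|_{\rm op}.$$

By (F4), $\|\xi\|_{\rm op}^2\le100q$ with probability at least $0.95$. Thus $\kappa\ge Cqr$ also suffices. Lemma 2.1 shows that these two bounds match the lower bound. ∎

### B.8 Proof of Theorem 6.1

In this proof let $M=\mathbb E[\theta\mid y]$. Every rule satisfies

$$\mathbb E\,G(h;\theta)=\tfrac12\mathbb E|M|^2-\tfrac12\mathbb E|M-h|^2. \tag{10}$$

Put $y_0=y-S=\mu+\xi$. By independence and Proposition 3.2 for $\mathbb R^K$,

$$\mathbb E[\mu\mid y,S]=\tau y_0+Z,\qquad \mathbb E|Z|^2\le C\lambda^2\tau^2K.$$

Conditioning on $y$ gives $M=h^\star+\mathbb E[Z\mid y]$. With (10), this proves the first claim.

For the second claim, we show that $M$ has too much entropy to lie close to $\mathcal H$. This is Shannon's rate–distortion argument, applied to the posterior mean.

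*Step 1: posterior covariance.* We have $\operatorname{Cov}(\mu_j-m_j,\mu\mid y_0)=\mathbb E[\Sigma_j\mid y_0]$. Summing over $j$, and using (7) with $\xi=y_0-\mu$, gives

$$(1+t)\operatorname{Cov}(\mu\mid y_0)-tI=\sum_j\mathbb E\Bigl[\Sigma_j-\frac{\rho_j}KI\Bigm|y_0\Bigr]+\operatorname{Cov}(D,\mu\mid y_0).$$

Let $\|\cdot\|_*$ be the nuclear norm. By Lemma B.3, the sum has expected nuclear norm at most $C\lambda\kappa$. The components are independent and centered, and $t\le1$, so

$$(\mathbb E|D|^2)^{1/2}\le\Bigl(\sum_j\rho_j^3/K^2\Bigr)^{1/2}+C\lambda t\sqrt K\le C\lambda\sqrt\kappa .$$

By Cauchy–Schwarz, the last covariance has expected nuclear norm at most $(\mathbb E|D|^2\,\mathbb E|\mu|^2)^{1/2}\le C\lambda\kappa$.

Define $Q=\mathbb E[\operatorname{Cov}(\mu\mid y_0)\mid y]$. The law of total covariance, conditioning on $S$, now gives

$$\nabla M=\operatorname{Cov}(\theta\mid y)\succeq Q\succeq0,\qquad \mathbb E\|Q-\tau I\|_*\le C\lambda\tau K. \tag{11}$$

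*Step 2: entropy of the posterior mean.* Let $X=M+\lambda\tau\xi$. Given $\theta$, the map $\xi\mapsto X$ is smooth and strongly monotone, hence injective. Its Jacobian is $\nabla M+\lambda\tau I$. Concavity on $[0,1]$ shows that

$$\log(\lambda+x)\ge-\log(1/\lambda)\,(1-x)_+\qquad(x\ge0).$$

Apply this to the eigenvalues of $Q/\tau$. Writing $\operatorname{Ent}$ for differential entropy, change of variables and (11) give

$$\operatorname{Ent}(X\mid\theta)=\frac K2\log(2\pi e)+\mathbb E\log\det(\nabla M+\lambda\tau I)\ge\frac K2\log(2\pi e\tau^2)-CK\lambda\log\frac1\lambda. \tag{12}$$

This entropy is finite because $\mathbb E\operatorname{tr}\nabla M\le\mathbb E|\theta|^2<\infty$.

*Step 3: entropy of the architecture.* By (10), it suffices to consider a nearest point $h$ of $\mathcal H$ to $M$. Then $|h|\le|M|$. Round each coordinate of $h$ down to a multiple of $\Delta=\tau/K$, obtaining $h'$ with $|h-h'|\le\tau/\sqrt K$.

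Let $J=1+\lceil|h|/\Delta\rceil$. Since $\tau\ge1/(2K)$ and $\mathbb E|\theta|^2\le2K^{10}$, we have $\mathbb EJ\le K^9$. Given $J$, the vector $h'$ is determined by at most $3KJ$ threshold comparisons. By (F3) it takes at most $(4KJ)^d$ values. A positive integer variable has entropy at most $\log(e\,\mathbb EJ)$, so the discrete entropy of $h'$ satisfies

$$H(h')\le\log(e\,\mathbb EJ)+d\log(4K\,\mathbb EJ)\le Cd\log K. \tag{13}$$

*Step 4: comparison.* Conditioning on $h'$ lowers entropy by at most $H(h')$. Gaussians maximize entropy at a given second moment. Hence

$$\operatorname{Ent}(X\mid\theta)\le H(h')+\operatorname{Ent}(X-h')\le H(h')+\frac K2\log\frac{2\pi e\,\mathbb E|X-h'|^2}K .$$

Combining this with (12), (13), and $e^{-x}\ge1-x$ gives

$$(\mathbb E|X-h'|^2)^{1/2}\ge\tau\sqrt K\left(1-C\lambda\log\frac1\lambda-\frac{Cd\log K}K\right).$$

Replacing $X-h'$ by $M-h$ changes the left side by at most $\tau\sqrt K(\lambda+1/K)$, which the error terms absorb. Using $x^2\ge2x-1$, we conclude that

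$$\mathbb E|M-h|^2\ge\tau^2K\left(1-C\lambda\log\frac1\lambda-\frac{Cd\log K}K\right).$$

Together with (10) and the first claim, this proves the theorem. ∎

## C Scope and limitations

**Observation model.** The results concern squared loss, Gaussian noise, and balanced cells. Corollary 3.3 extends the dimension law to sufficiently dense uniform sampling. We do not prove it for logistic loss, skewed frequencies, or designs in which most cells are unobserved.

**Signal model.** The leading constant uses uniformly oriented components and is exact only as $\lambda$ and $\kappa/K$ tend to zero. The worst-case results hold up to constants, and we do not locate the transition exactly.

**Size of the effect.** The separations concern gain over the checkpoint, which is what an audit must resolve. When $\kappa\ll K$, even the table removes only a fraction of about $\kappa/K$ of the weak residual's squared norm.

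**Validation design.** Theorem 5.1 concerns a single update fixed before validation, with a certificate valid for all residuals. It does not cover selection among many updates on the validation data, or certificates that assume low rank.
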